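# On the Limits of Asymmetry for Nonsymmetric Measures of Dependence

Claude

*Autonomous unpublished manuscript*

When $Y$ is a function of $X$, a nonsymmetric measure assigns the value one to the dependence of $Y$ on $X$, while its value in the reverse direction can be arbitrarily small. We determine how much the function has to oscillate to make it small. If $K$ is the total variation of the function on the copula scale, then every normalized $L^\alpha$ measure is at least $1/K$ in the reverse direction, with equality only for a regular zigzag. A corresponding sharp bound holds for every even convex integrand. In particular, a polynomial of degree $k$ leaves a reverse dependence of at least $1/k$, whatever the continuous distribution of $X$, and Chebyshev polynomials attain this value. For Chatterjee's coefficient we prove a stronger sharp bound in terms of level crossings, and an inequality with optimal exponents for arbitrary copulas.

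## 1. Introduction

Nonsymmetric measures of dependence are useful because they give two numbers for a pair of random variables, one for each direction. Li (2015) studied a class of such measures built from a partial derivative of the copula. It contains the measure of Trutschnig (2011) and that of Dette, Siburg and Stoimenov (2013), the population version of the coefficient of Chatterjee (2021). Li stressed that both numbers are needed, and illustrated this with a family of tent maps. In that family $Y$ is always a function of $X$. The dependence of $X$ on $Y$ is weakest for the symmetric tent, where both the $L^1$ and the $L^2$ measure equal $1/2$.

The example suggests a question. Is $1/2$ a feature of tents, or is there a general limit on how unequal the two directions can be? Some restriction on the function is needed, since a rapidly oscillating function tells little about its argument. We will see that its total variation is the right quantity, that it gives a sharp limit for all distance-like measures at once, and that the symmetric tent is an extremal case.

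Section 2 recalls the measures, discusses earlier work and lists the results. Section 3 describes completely dependent copulas through their level crossings. Section 4 proves the sharp inequalities. Section 5 gives examples, and Section 6 concludes. Copulas that are not completely dependent are treated in the appendix.

## 2. Nonsymmetric measures and their asymmetry

Let $X,Y$ have continuous distribution functions and copula $C$, and write $C^T(u,v)=C(v,u)$. The measures in Equation (17) of Li (2015) are

$$\tau_\varphi(C)=\int_0^1\!\!\int_0^1\varphi\big(\partial_1C(u,v)-v\big)\,du\,dv. \tag{1}$$

Here $\tau_\varphi(C)$ measures the dependence of $Y$ on $X$, and $\tau_\varphi(C^T)$ that of $X$ on $Y$. Throughout, $\varphi:\mathbb R\to[0,\infty)$ is even, convex and zero only at $0$, and $\Phi(t)=\int_0^t\varphi$. Thus $\Phi$ is strictly convex on $[0,\infty)$. The normalized $L^\alpha$ measures are

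$$\tau_\alpha(C)=\Big(\frac{(\alpha+1)(\alpha+2)}2\int_0^1\!\!\int_0^1|\partial_1C(u,v)-v|^\alpha\,du\,dv\Big)^{1/\alpha},\qquad \alpha\ge1. \tag{2}$$

They equal one exactly when $Y$ is a function of $X$. Trutschnig's measure is $\tau_1$ and Chatterjee's coefficient is $\xi=\tau_2^2$.

Junker, Griessenberger and Trutschnig (2021) estimate $\tau_1(C)$ and $\tau_1(C^T)$ and use their difference to quantify asymmetry. Sharp inequalities between $\xi$ and measures of concordance have been obtained by Rockel (2025, 2026), among others. Ansari and Fuchs (2025) introduced the conditional convex order, in which all the measures (1) are monotone, and Ansari (2026) related the measures to optimal transport and rearrangements. These results do not bound one direction by the other. Our inequalities are also not comparisons in the conditional convex order; see Section 5. The closest earlier result we know is Li's computation for tents.

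Let $Y=g(X)$. Write $N(v)$ for the number of times the function crosses the level $v$ on the copula scale, and $K=\int_0^1N(v)\,dv$ for its total variation on that scale. Precise definitions follow in Section 3. We prove:

a) $\tau_\varphi(C^T)\ge2\int_0^1(1-z)\varphi(z/K)\,dz$ for every $\varphi$. In particular $\tau_\alpha(C^T)\ge1/K$ for every $\alpha\ge1$.

b) $\xi(C^T)\ge\int_0^1N(v)^{-2}\,dv$, which is at least $1/K^2$.

c) Equality holds in a) or b) if and only if the function is a regular zigzag on the copula scale.

d) For every copula, with $K$ suitably extended, $\xi(C)^3\le(27/\pi^2)\,K^2\,\xi(C^T)$. The exponents are optimal.

The problem has a relative in materials science. For $H(u,v)=C(u,v)-uv$, the derivative $\partial_1H$ takes two values at each level, $\xi(C^T)$ is a multiple of $\iint(\partial_2H)^2$, and $K$ is the total mass of $|\partial_1^2H|$. These two terms correspond to the elastic and surface energies in the model of Kohn and Müller (1994), where branched patterns do better than unbranched ones. Statement c) says that in our setting they do not.

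## 3. Basic properties of completely dependent copulas

Let $I=[0,1]$, let $\lambda$ be Lebesgue measure, and let $U$ be uniform on $I$. The variable $Y$ is a function of $X$ if and only if $C$ is left invertible for the $*$ product (Darsow, Nguyen and Olsen, 1992). In that case $C$ is the copula $C_f$ of $(U,f(U))$ for a Borel map $f:I\to I$ that preserves $\lambda$. For each $v$ we then have $\partial_1C(u,v)=1\{f(u)\le v\}$ for almost all $u$.

Let $\mu_v$ be a regular conditional distribution of $U$ given $f(U)=v$, and put

$$h(u,v)=\mu_v([0,u])-u .$$

Then $h=\partial_2C-u$ almost everywhere, so $\tau_\varphi(C^T)=\iint\varphi(h)\,du\,dv$.

DEFINITION 3.1. For any copula $C$, the *crossing number* $N(v)$ is the least total variation on $(0,1)$ of a function equal almost everywhere to $u\mapsto\partial_1C(u,v)$. The *variation* of $C$ is $K=\int_0^1N(v)\,dv$.

Equivalently, $N(v)$ is the supremum of $\int C(u,v)\zeta''(u)\,du$ over smooth $\zeta$ with compact support in $(0,1)$ and $|\zeta|\le1$. Hence $N$ is measurable. For $C=C_f$, the coarea formula (Fleming and Rishel, 1960) identifies $K$ with the essential total variation of $f$.

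For $C=C_f$ and $0<v<1$, the number $N=N(v)$ is a positive integer or infinite. If it is finite, there are *crossing points* $0<u_1<\dots<u_N<1$ that cut $I$ into open intervals, which we call *gaps*. The gaps are alternately *low*, with $f\le v$ almost everywhere, and *high*, with $f>v$ almost everywhere. The first and last gaps are *outer*, and the others are *inner*.

Each crossing point is an endpoint of exactly one low gap and one high gap. Cutting the inner gaps at their midpoints therefore gives $N$ low *pieces* of total length $v$ and $N$ high pieces of total length $1-v$.

PROPOSITION 3.2. For almost every $v$ with $N(v)<\infty$, the measure $\mu_v$ is carried by the crossing points. Hence $h(\cdot,v)$ vanishes at $0$ and $1$, has slope $-1$ on every gap, and jumps by $\mu_v(\{u_i\})\ge0$ at $u_i$.

PROOF: For an interval $J$ with rational endpoints, let $a_J$ and $b_J$ be the essential infimum and supremum of $f$ on $J$. Then $\mu_v(J)=0$ for almost all $v\notin[a_J,b_J]$. Discard these countably many null sets, all the values $a_J,b_J$, and the null set of $v$ with $\mu_v(\{0,1\})>0$. If $J$ lies in a gap at a remaining level $v$, then $b_J<v$ or $a_J>v$, so $\mu_v(J)=0$. □

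DEFINITION 3.3. A *zigzag* with $k$ laps is one of the two maps $Z_k(u)=\operatorname{dist}(ku,2\mathbb Z)$ and $1-Z_k(u)$.

The next estimate adapts the classical computation for quantizing a uniform distribution (Graf and Luschgy, 2000) by keeping low and high pieces apart.

PROPOSITION 3.4. For almost every $v$, with $N=N(v)$,

$$\int_0^1\varphi(h(u,v))\,du\ \ge\ N\Big[\Phi\Big(\frac vN\Big)+\Phi\Big(\frac{1-v}N\Big)\Big], \tag{3}$$

where the right side is $0$ if $N=\infty$. Equality holds for almost every $v$ if and only if $f$ is almost everywhere equal to a zigzag.

PROOF: An outer gap of length $\ell$ contributes $\Phi(\ell)$. On an inner gap of length $\ell$, $h$ sweeps an interval of length $\ell$, so the gap contributes at least $2\Phi(\ell/2)$. Thus the integral is at least the sum of $\Phi(\text{length})$ over all pieces. Jensen's inequality for the low pieces and for the high pieces gives (3).

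For a zigzag with $k$ laps, $\mu_v$ is uniform on the crossing points, $h$ vanishes at the midpoints $j/k$ of the inner gaps, and the pieces have lengths $v/k$ and $(1-v)/k$. So equality holds.

Conversely, suppose that equality holds for almost every $v$. Since $\mu_v$ is carried by the null set $f^{-1}(v)$, the left side is positive, and so $N(v)<\infty$. By strict convexity of $\Phi$, the low pieces have equal lengths, and so do the high pieces. Hence for almost every $v$ there is a zigzag $Z$ with $\{f\le v\}=\{Z\le v\}$ up to a null set.

Choose $Z$ so that the set $S$ of all $v\in(0,1)$ with this property is nonempty. Sublevel sets of $\lambda$-preserving maps are $1$-Lipschitz in $v$ for the distance $\lambda(A\triangle B)$, so $S$ is closed in $(0,1)$.

Let $v_0\in S$. The distances from $\{Z\le v_0\}$ to $\{Z'\le v_0\}$, for zigzags $Z'\ne Z$, are positive and tend to $2v_0(1-v_0)$ as the number of laps grows. So they have a positive lower bound $\delta$. If $|v-v_0|<\delta/2$, the only zigzag that can match $f$ at level $v$ is therefore $Z$. Thus $S$ contains almost every, and hence every, point near $v_0$. It follows that $S=(0,1)$ and $f=Z$ almost everywhere. □

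Integrating (3), a zigzag with $k$ laps has $K=k$ and

$$\tau_\varphi(C^T)=2k\int_0^1\Phi(v/k)\,dv=2\int_0^1(1-z)\varphi(z/k)\,dz,\qquad \tau_\alpha(C^T)=\frac1k. \tag{4}$$

## 4. Sharp bounds on the reverse dependence

Inequality (3) alone does not give the sharp bound in terms of $K$. Its integral can be lowered, with $K$ fixed, by moving crossings from the middle levels to the extreme ones. However, the additional crossings near the top must belong to dips that stay high. Such a dip is either short, and then of little use, or long, and then it creates large atoms of $\mu_v$. The following elementary inequality balances the two cases.

PROPOSITION 4.1. Let $0\le r<1$ and put

$$\omega(t)=\tfrac12(t^2-r^2)_+,\qquad \Omega=2\int_0^1\omega(t)\,dt=\tfrac13-r^2+\tfrac23r^3 .$$

For $v\in[\frac12,1]$, let $\beta(v)=\frac14$ if $r<\frac12$, and $\beta(v)=(v-r)_+$ if $r\ge\frac12$. Let $\Delta(v)=\int_v^1\beta$. Then

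$$\Gamma(v):=\omega(1-v)+\omega(v-\beta(v))+2\max(v,r)\Delta(v)+\Delta(v)^2<\Omega. \tag{5}$$

PROOF: Let $r\ge\frac12$. Put $\eta=1-r$ and $p=(v-r)_+=\eta x$ with $x\in I$. Both $\omega$ terms vanish, $\Delta=(\eta^2-p^2)/2$, and $\Omega=r\eta^2+\eta^3/3$. Since $\eta\le\frac12\le r$,

$$\Gamma-r\eta^2=\eta^2p-rp^2-p^3+\tfrac14(\eta^2-p^2)^2\le\eta^3\big(x-x^2-x^3+\tfrac18\big)\le\big(\tfrac5{27}+\tfrac18\big)\eta^3<\tfrac13\eta^3 .$$

Now let $r<\frac12$, so that $\Omega>\frac16$. Here

$$\Gamma(v)=\omega(1-v)+\omega(v-\tfrac14)+q(v),\qquad q(v)=(1-v)(1+7v)/16 .$$

Expanding the two positive parts writes $\Gamma$ as the maximum of four quadratics. One is $q$, and $q\le q(\frac12)=\frac9{64}<\frac16$ on $[\frac12,1]$. The other three are convex, because $q''=-\frac78$. So it suffices to check (5) at the endpoints.

We have $\Gamma(1)=\frac9{32}-\frac12r^2<\Omega$, because $\frac12r^2-\frac23r^3\le\frac1{24}<\frac13-\frac9{32}$. Finally, $\Gamma(\frac12)$ is the larger of $\frac{19}{64}-r^2<\Omega$ and $\frac{17}{64}-\frac12r^2<\Gamma(1)$. □

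PROPOSITION 4.2. Let $C=C_f$ have variation $K<\infty$. Then

$$\tau_\varphi(C^T)\ \ge\ 2\int_0^1(1-z)\,\varphi(z/K)\,dz , \tag{6}$$

with equality if and only if $f$ is almost everywhere equal to a zigzag. In particular,

$$\tau_\alpha(C^T)\ge 1/K\qquad\text{for all }\alpha\ge1. \tag{7}$$

PROOF: The even convex function $\varphi(z/K)$ is a positive mixture of the functions $\psi(z)=(|z|-r)_+$, $r\ge0$. It therefore suffices to prove

$$\int_0^1\!\!\int_0^1\psi(Kh)\,du\,dv\ \ge\ 2\int_0^1(1-z)\psi(z)\,dz. \tag{8}$$

This is trivial for $r\ge1$. Fix $r<1$ and use the notation of Proposition 4.1. For $a\ge0$,

$$\omega(a)=\int_0^\infty\big(\psi(a)-\psi(z)\big)_+\,dz=a\psi(a)-\int_0^a\psi(z)\,dz. \tag{9}$$

We consider only levels at which $N$ is finite and the conclusion of Proposition 3.2 holds. They have full measure.

*Old and new crossings.* Let $v>\frac12$. Call a low gap *new* if $f>\frac12$ almost everywhere on it, and *old* otherwise. A crossing point is new or old according to the low gap it bounds. Write $N=N_{\rm old}+N_{\rm new}$. Let $A_v$ be the union of the new gaps, and put

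$$L(v)=K\lambda(A_v),\qquad W(v)=K\mu_v(\text{new crossing points}).$$

These functions of $v$ are measurable, since the gaps and their types are determined by $v$ and the essential bounds of $f$ on rational intervals. We need two facts:

$$N_{\rm old}\text{ is nonincreasing},\qquad L(v)\le\int_{1/2}^vW(t)\,dt. \tag{10}$$

Let $\frac12<t<v$. Every low gap at level $t$ lies in a low gap at level $v$. An old gap at level $v$ meets $\{f\le\frac12\}$ in positive measure, so it contains an old gap at level $t$. If the former is inner, so is the latter. This proves the first fact.

For the second, $\frac12<f\le v$ almost everywhere on $A_v$, so $\lambda(A_v)=\int_{1/2}^v\mu_t(A_v)\,dt$. A crossing point of level $t$ that lies in $A_v$ bounds a low gap contained in $A_v$, and is therefore new. Hence $K\mu_t(A_v)\le W(t)$.

*One level.* Fix $v>\frac12$ and stretch $I$ to $[0,K]$. The function $\tilde h(s)=Kh(s/K,v)$ has slope $-1$ on the gaps and upward jumps $w_i=K\mu_v(\{u_i\})$. Put $a=v$ on low gaps and $a=1-v$ on high gaps. Since $\psi(a)\le\psi(v)$,

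$$\psi(\tilde h)\ \ge\ \psi(a)+\big(\psi(\tilde h)-\psi(v)\big)_+-\big(\psi(a)-\psi(\tilde h)\big)_+ . \tag{11}$$

We integrate the three terms over $[0,K]$. The first gives $K[v\psi(v)+(1-v)\psi(1-v)]$.

The second is $e(\tilde h)$, where $e(z)=(|z|-\max(v,r))_+$. As $\tilde h$ starts and ends at $0$, the decrease of a primitive of $e$ along the gaps equals its increase across the jumps. Thus

$$\int_0^Ke(\tilde h)\,ds=\sum_i\int_{\text{jump }i}e(z)\,dz .$$

Each summand is nonnegative. With $\Delta=\Delta(v)$, we have $e\ge\Delta-(\Delta-e)_+$, so each summand is also at least

$$\Delta w_i-\int_{\mathbb R}(\Delta-e)_+\,dz=\Delta w_i-2\max(v,r)\Delta-\Delta^2 .$$

We use this bound at the new crossing points and the bound $0$ at the old ones.

By (9), the integral of $(\psi(a)-\psi(\tilde h))_+$ is at most $2\omega(a)$ over an inner gap. It is at most $\omega(a)$ over an outer gap, where $\tilde h$ has one sign. So each gap costs at most $\omega(a)$ per crossing point that bounds it. On new gaps we first use

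$$\big(\psi(v)-\psi(\tilde h)\big)_+\le\beta+\big(\psi(v-\beta)-\psi(\tilde h)\big)_+,\qquad \beta=\beta(v),$$

so that together they cost at most $\beta L+N_{\rm new}\,\omega(v-\beta)$. Collecting terms,

$$\begin{aligned}K\int_0^1\psi(Kh)\,du\ \ge\ &K[v\psi(v)+(1-v)\psi(1-v)]-[\omega(v)+\omega(1-v)]\,N_{\rm old}\\&-\Gamma N_{\rm new}+\Delta W-\beta L .\end{aligned}\tag{12}$$

*Integration over the levels.* By (10) and Fubini's theorem, $\int_{1/2}^1\beta L\le\int_{1/2}^1\Delta W$. The function $\omega(v)+\omega(1-v)$ is convex and symmetric about $\frac12$. On $[\frac12,1]$ it is therefore nondecreasing, and its mean value there is $\Omega$. Chebyshev's integral inequality and (10) give

$$\int_{1/2}^1[\omega(v)+\omega(1-v)]\,N_{\rm old}\,dv\le\Omega\int_{1/2}^1N_{\rm old}\,dv. \tag{13}$$

Combining (12), (13) and (5),

$$K\int_{1/2}^1\!\int_0^1\psi(Kh)\,du\,dv\ \ge\ K\int_0^1z\psi(z)\,dz-\Omega\int_{1/2}^1N\,dv .$$

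Applying this to $1-f$ gives the same bound for the levels in $(0,\frac12)$. Add the two bounds and divide by $K=\int_0^1N$. The right side becomes $2\int_0^1[z\psi(z)-\omega(z)]\,dz$, which equals $2\int_0^1(1-z)\psi(z)\,dz$ by (9). This proves (8), and hence (6) and (7).

*Equality.* Zigzags give equality by (4). Conversely, assume equality in (6). Since $\varphi$ vanishes only at $0$, the mixing measure charges $[0,1)$. So (8) is an equality for some $r<1$.

As (5) is strict, $N_{\rm new}=0$ almost everywhere. As $\omega(v)+\omega(1-v)$ is larger near $1$ than near $\frac12$, equality in (13) forces $N_{\rm old}$ to be constant. Thus $N$ is almost everywhere equal to a constant $n_+$ on $(\frac12,1)$, and likewise to a constant $n_-$ on $(0,\frac12)$, with $n_++n_-=2K$. The integral of the right side of (3) is then

$$\int_0^1\big[n_+\Phi(v/n_+)+n_-\Phi(v/n_-)\big]\,dv\ \ge\ 2K\int_0^1\Phi(v/K)\,dv ,$$

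by convexity of $n\mapsto n\Phi(v/n)$. The last expression is the right side of (6). Hence (3) is an equality for almost every $v$, and $f$ is a zigzag by Proposition 3.4. □

For Chatterjee's coefficient more is true. We first cut the copula at a level $t\in(0,1)$. Let $C_-$ and $C_+$ be the copulas of $(U,f(U))$ conditioned on $f(U)\le t$ and on $f(U)>t$, and let $N_-$ and $N_+$ be their crossing numbers.

PROPOSITION 4.3. The copulas $C_\pm$ are left invertible, and

$$N_-(w)\le N(tw),\qquad N_+(w)\le N(t+(1-t)w).$$

Moreover,

$$\xi(C^T)\ \ge\ \frac{2t(1-t)}{N(t)^2}+t^2\,\xi(C_-^T)+(1-t)^2\,\xi(C_+^T). \tag{14}$$

PROOF: Given $f(U)\le t$, the variable $U$ has the absolutely continuous distribution function $\sigma(u)=C(u,t)/t$. Hence $C_-$ is the copula of the map $(f\circ\sigma^{-1})/t$, where $\sigma^{-1}$ is the quantile function. Composition with $\sigma^{-1}$ respects equality almost everywhere and cannot increase total variation. This proves the claims on $C_-$ and $N_-$. The upper part is treated in the same way.

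Put $H(u)=C(u,t)-ut=\int_0^th(u,v)\,dv$. Since $\int_0^1h(u,v)\,dv=0$,

$$\int_0^1h^2\,dv=\frac{H^2}{t(1-t)}+\int_0^t\Big(h-\frac Ht\Big)^2dv+\int_t^1\Big(h+\frac H{1-t}\Big)^2dv. \tag{15}$$

The function $H$ vanishes at $0$ and $1$. It has slope $1-t$ on the low gaps of level $t$ and slope $-t$ on the high ones. The argument for (3), which is needed only when $N(t)<\infty$, gives

$$\int_0^1H^2\,du\ \ge\ \frac{(1-t)^2t^3+t^2(1-t)^3}{3N(t)^2}=\frac{t^2(1-t)^2}{3N(t)^2}.$$

From $C(u,tw)=tC_-(\sigma(u),w)$, the second term in (15) equals $t\,Q(\sigma(u))$, where

$$Q(s)=\int_0^1\big(\partial_2C_-(s,w)-s\big)^2dw .$$

Since $t\sigma'\le1$, its integral over $u$ is at least $t^2\int_0^1Q(s)\,ds=t^2\xi(C_-^T)/6$. Likewise the third term contributes at least $(1-t)^2\xi(C_+^T)/6$. Integrating (15) and multiplying by $6$ gives (14). □

PROPOSITION 4.4. For every left invertible copula $C=C_f$,

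$$\xi(C^T)\ \ge\ \int_0^1\frac{dv}{N(v)^2}, \tag{16}$$

with equality if and only if $f$ is almost everywhere equal to a zigzag.

PROOF: Let $\gamma$ be the largest constant such that $\xi(C^T)\ge\gamma\int N^{-2}$ for all left invertible $C$. The identity map shows that $0\le\gamma\le1$. Write $m=v(1-v)$. Inequality (3) with $\varphi(z)=6z^2$ gives

$$\xi(C^T)\ge\int_0^1(2-6m)\,N^{-2}\,dv. \tag{17}$$

Next apply the definition of $\gamma$ to $C_\pm$ in (14):

$$\xi(C^T)\ge\frac{2t(1-t)}{N(t)^2}+\gamma t\int_0^tN^{-2}\,dv+\gamma(1-t)\int_t^1N^{-2}\,dv .$$

Integrate over $t$. Since $\int_v^1t\,dt+\int_0^v(1-t)\,dt=\frac12+m$, we obtain

$$\xi(C^T)\ge\int_0^1\Big(\frac\gamma2+(2+\gamma)m\Big)N^{-2}\,dv. \tag{18}$$

One third of (17) plus two thirds of (18) is a bound with weight

$$\frac{2+\gamma}3-\frac23(1-\gamma)m\ \ge\ \frac{1+\gamma}2 ,$$

because $m\le\frac14$. By maximality $\gamma\ge(1+\gamma)/2$, so $\gamma=1$.

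With $\gamma=1$ the combined weight is identically one. Equality in (16) therefore forces equality in (17), and Proposition 3.4 shows that $f$ is a zigzag. The converse is (4). □

We now return to the original variables. For a continuous function $g$ on an interval, the number $n_g(y)$ of solutions of $g(x)=y$ is the indicatrix of Banach (1925).

PROPOSITION 4.5. Let $X$ take values in an interval on which $g$ is continuous. Suppose that $X$ and $Y=g(X)$ have continuous distribution functions and copula $C$. Then

$$\tau_\alpha(C^T)\ge\frac1{E\,n_g(Y)}\quad(\alpha\ge1),\qquad \xi(C^T)\ge E\,\frac1{n_g(Y)^2}. \tag{19}$$

PROOF: We have $C=C_f$ with $f=F_Y\circ g\circ F_X^{-1}$. For every $y$, the sets $\{f\le F_Y(y)\}$ and $\{g\circ F_X^{-1}\le y\}$ agree up to a null set. The function $g-y$ has constant sign on each interval free of its zeros, and $F_X^{-1}$ is strictly increasing. Hence $N(F_Y(y))\le n_g(y)$. Since $F_Y(Y)$ is uniform, (19) follows from (7) and (16). □

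## 5. Examples

*Tents.* Let $f$ rise linearly from $0$ to $1$ on $[0,\theta]$ and fall linearly to $0$ on $[\theta,1]$, where $0<\theta<1$. Then $K=2$. Li (2015) found

$$\tau_1(C^T)=\theta^2+(1-\theta)^2,\qquad \xi(C^T)=3\big(\theta-\tfrac12\big)^2+\tfrac14 .$$

By Proposition 4.2, the symmetric tent and its reflection are the only minimizers of each $\tau_\varphi(C^T)$ among all $\lambda$-preserving maps of total variation at most $2$.

The symmetric tent is nevertheless not the least element in the conditional convex order, even among tents. That order requires $P(U\le u\mid f(U))$ to be less variable for every $u$. At $u=\theta\ne\frac12$, this conditional probability is constant for the tent with apex $\theta$, but not for the symmetric one.

*Polynomials.* Let $g$ be a polynomial of degree $k\ge1$, and let $X$ have any continuous distribution. Then (19) gives

$$\tau_\alpha(C^T)\ge1/k,\qquad \xi(C^T)\ge1/k^2 .$$

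Take $X=-\cos\pi U$, which has the arcsine law, and let $g$ be the Chebyshev polynomial of degree $k$. Then $Y=\pm\cos k\pi U$, so $f$ is a zigzag with $k$ laps and equality holds.

*The role of the exponent in (16).* The analogous bound $\tau_\alpha(C^T)^\alpha\ge\int N^{-\alpha}$ is false for large $\alpha$. Let $f$ be the identity on $[\frac14,\frac34]$, and let it map each outer quarter onto itself by a rescaled copy of $Z_5$. Then $N=1$ on $(\frac14,\frac34)$, so $\int N^{-\alpha}\ge\frac12$. On the other hand $|h|\le\frac34+\frac15<1$, so $\tau_\alpha(C^T)^\alpha\to0$.

*The role of continuity in (19).* For a discontinuous function, jumps across a level have to be counted along with solutions. Let $k\ge2$, let $S$ be uniform on $[0,k-1]$ and independent of $U$, and put

$$X=S+U,\qquad Y=X \bmod 1 .$$

This is the dithering construction of quantization theory; see, for example, Zhou and Tian (2024). The map is $k$-to-one, and $Y$ is uniform and independent of $S$.

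We have $P(X\le x\mid Y)=F_S(R)$, where $R$ is the point of $Y+\mathbb Z$ in $(x-1,x]$. Since $R$ is uniform on that interval and $F_S$ has Lipschitz constant $1/(k-1)$,

$$\xi(C^T)=6\int\operatorname{Var}P(X\le x\mid Y)\,dF_X(x)\le\frac1{2(k-1)^2}.$$

For $k\ge4$ this is less than $1/k^2$.

## 6. Conclusion

We have shown that complete dependence can be strongly asymmetric only if the underlying function oscillates. The normalized reverse dependence is at least the reciprocal of the total variation on the copula scale. The same zigzags are extremal for every distance-like measure in Li's class. For Chatterjee's coefficient the bound can be localized to individual levels, and it then remains informative for many functions of infinite variation.

Some questions are left open. We have not found the exact infimum of $\tau_\alpha(C^T)$ when $K$ is not an integer, nor the range of $\alpha$ for which the analogue of (16) holds. Li's entropy-like measures are not covered. The best constant in the inequality of the appendix is also not determined.

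## Appendix. Copulas without complete dependence

Definition 3.1 applies to every copula, and the variation limits the asymmetry in general. The proof uses truncation, a familiar device for interpolation inequalities; see, for example, Ledoux (2003).

PROPOSITION A.1. Every copula with $K<\infty$ satisfies

$$\xi(C)^3\le\frac{27}{\pi^2}\,K^2\,\xi(C^T). \tag{A1}$$

If $p,q\ge0$ and $\xi(C)^p\le cK^q\xi(C^T)$ for some constant $c$ and all such copulas, then $p\ge3$ and $q\ge2$.

PROOF: Put $H=C-uv$ and $D=\partial_1H$. Fix $v$ with $N(v)<\infty$ and write $m=v(1-v)$. For $t>0$, let $\chi$ be the odd function with $\chi'(z)=(1-z^2/t^2)_+$, so that $|\chi|\le2t/3$. As $\chi(H)$ vanishes at $u=0$ and $u=1$, integration by parts gives

$$\int_0^1\chi'(H)D^2\,du=\int_0^1D\,\partial_1[\chi(H)]\,du\le\tfrac23\,tN(v).$$

Since $-v\le D\le1-v$, we have $D^2\le m+(1-2v)D$. Also $\int_0^1(1-\chi'(H))D\,du=0$, because the integrand is the derivative of $H-\chi(H)$. Therefore

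$$\int_0^1\big(1-\chi'(H)\big)D^2\,du\le\frac m{t^2}\int_0^1H^2\,du .$$

Adding the two bounds and minimizing over $t$,

$$\int_0^1D^2\,du\le N(v)^{2/3}\Big(3m\int_0^1H^2\,du\Big)^{1/3}. \tag{A2}$$

Integrate over $v$, using Hölder's inequality and $m\le\frac14$. This gives

$$\big(\xi(C)/6\big)^3\le\tfrac34K^2\iint H^2 .$$

Wirtinger's inequality in $v$ gives $\iint H^2\le\pi^{-2}\iint(\partial_2H)^2=\xi(C^T)/(6\pi^2)$, and (A1) follows.

For the exponents, let $0<\delta<1$. Put $V=Z_k(U/\delta)$ when $U\le\delta$, and let $V$ be an independent uniform variable otherwise. The copula of $(U,V)$ has

$$\xi(C)=\delta,\qquad \xi(C^T)=\delta^3/k^2,\qquad k\le K\le k+1 .$$

Letting $\delta\to0$ gives $p\ge3$, and letting $k\to\infty$ gives $q\ge2$. □

The constant $1$, which is valid under complete dependence, is not valid in general. Spread mass $\frac14$ uniformly on each of $[0,\frac14]^2$ and $[\frac34,1]^2$, and the rest uniformly on the diagonal between them. The resulting copula is symmetric, with $\xi(C)=\frac78$ and $K=\frac34$. So the best constant in (A1) lies between $49/36$ and $27/\pi^2$.
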